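# Curvature-Constrained Vector Fields for 3D Nonholonomic Robots: A Topological Criterion and a Completeness Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot with a minimum turning radius can follow a vector field only if its integral curves have bounded curvature. This paper studies when such fields exist in 3D, for robots aligned with the field. We prove that an isolated singular point of a locally Lipschitz unit field with bounded curvature has index $-1$, $0$ or $1$, and that a point of index $-1$ absorbs an open set of trajectories. Together with a matching construction, this gives an exact criterion. A bounded, connected, smooth workspace admits a field with some finite curvature bound, finitely many singular points, and almost global convergence to a target position and heading if and only if its Euler characteristic $\chi$ is nonpositive. The least number of singular points is then $-\chi$. If $\chi>0$, then $\chi$ singular arcs suffice. We also prove that the method becomes complete when closed singular sets of zero volume are allowed. For arbitrary obstacles and any prescribed strict curvature bound, one field serves almost every point of any compact set of feasible positions not containing the target, with nearly shortest paths outside a set of arbitrarily small volume. This extends to centralized teams and fails for one robot in the plane.

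## I. Introduction

Fixed-wing UAVs and many underwater vehicles move only along their heading, and they cannot turn arbitrarily sharply. A vector field (VF) on the workspace is a convenient motion planner for such robots, because it supplies a reference heading at each position without replanning. When turning is unrestricted, existence is well understood. Koditschek and Rimon [2] showed that every compact connected smooth workspace carries a VF with finitely many singular points that brings almost every position to the target. Cell decompositions [3] and dipole fields [4] provide other constructions.

He, Yao, Sun and Li [1] considered the 3D problem with a prescribed terminal heading. They introduced the navigation VF
$$(x^2-y^2-z^2,\ 2xy,\ 2xz) \tag{1}$$
and blended it with fields tangent to the obstacles, aiming at a planner without singular points. They left curvature constraints as future work.

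That problem has since received much attention. In the obstacle-free plane, the VFs of [5], [6] obey a prescribed curvature bound and have one singular point. Planar obstacles are treated in [7] by letting the VF depend on the robot's heading. Designs for 3D robots appear in [8], [9], curvature is reduced over cell decompositions in [10], and the initial heading mismatch is addressed in [11]. These works construct particular fields. Known topological obstructions [12], [13] force singular points to exist, but do not involve a curvature bound.

Two existence questions remain. Can the guarantee of [2] be retained in 3D under a curvature bound? Can a VF, which stores only one heading per position, accomplish whatever separately planned paths can? The contributions of this paper address both.

1. **Singular points (Theorem 1).** An isolated singular point of a locally Lipschitz unit VF with bounded curvature in $\mathbb R^3$ has index $-1$, $0$ or $1$. Index $-1$ forces an open set of trajectories into the point. No nondegeneracy is assumed.
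2. **An exact criterion (Theorem 2).** In a bounded connected smooth workspace, almost global navigation to a position and heading, with some finite curvature bound and finitely many singular points, is possible if and only if $\chi\le0$. It is therefore impossible in a ball-shaped room with any number of ball-shaped obstacles, including none. The fields constructed for the converse bring *every* nonsingular position to the target.
3. **Completeness (Theorem 3).** Fix any obstacles and any strict curvature bound. On every compact set of feasible positions not containing the target, a single VF succeeds almost everywhere. Its paths are nearly shortest outside a set of arbitrarily small volume. The same holds for centralized teams.

Several ideas are borrowed. The rigidity of families of non-crossing straight lines is studied in [14]. Lemma 2 is a degree version of the Hex theorem [15]. Modifying a flow near transversal discs goes back to Wilson [16], and a single disc meeting all trajectories was used by Ishii [17]. Covering a set by tubes around open-loop paths is the starting point of patchy feedback [18]. There, trajectories may switch between tubes. Here a switch would create a corner, so the tubes must be made disjoint.

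Section II formulates the problems. Section III analyzes isolated singular points, and Section IV proves the criterion. Sections V and VI treat prescribed curvature bounds for one robot and for teams. Section VII concludes.

*Notations*: $B_r$ is the open ball of radius $r$ about the origin, $\mathbb S^2$ is the unit sphere, and $\hat x=x/\|x\|$. The Lebesgue measure of a set $A$ is $|A|$.

## II. Preliminaries and Problem Formulation

### A. Nonholonomic Robot Model

As in [1], the robot has position $p\in\mathbb R^3$, attitude $R\in\mathrm{SO}(3)$, and kinematics
$$\dot R=R\Omega^\wedge,\qquad \dot p=vRe_x,\qquad v>0,$$
where $\Omega^\wedge b=\Omega\times b$. Let $F$ be a smooth unit VF, and let $k=(DF)F$ be the curvature vector of its integral curves.

If $Re_x=F(p)$ initially, the input $\Omega=vR^{\mathrm T}(F\times k)$ preserves this alignment, because $(F\times k)\times F=k$. This input has norm $v\|k\|$, and no smaller input produces the same motion. A minimum turning radius is thus a bound on $\|k\|$. All results below concern the integral curves, that is, robots aligned with the VF.

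### B. Vector Fields and Workspaces

**Definition 1.** A *$\kappa$-field* on an open set $U\subset\mathbb R^3$ is a locally Lipschitz map $F:U\to\mathbb S^2$ that is $\kappa$-Lipschitz in arclength along each of its integral curves.

Maximal integral curves are called *trajectories*. The flow $\phi_s$ satisfies
$$\|\phi_s(x)-x-sF(x)\|\le\kappa s^2/2. \tag{2}$$
If $F$ is defined on a punctured neighborhood of a point, its *index* there is the degree of $F$ on a small sphere about that point.

Let $\mathcal W\subset\mathbb R^3$ be the open free space. Fix a target position $p_d\in\mathcal W$ and heading $e_d\in\mathbb S^2$.

**Definition 2.** Let $\mathcal S$ be a relatively closed null subset of $\mathcal W$. A *planner with singular set $\mathcal S$* is a continuous map $F:\mathcal W\setminus\mathcal S\to\mathbb S^2$ whose restriction to $\mathcal W\setminus(\mathcal S\cup\{p_d\})$ is a $\kappa$-field for some finite $\kappa$.

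A forward trajectory of this restriction *arrives* if, after a finite length, it tends to $p_d$ with tangent tending to $e_d$. The planner is *navigating* if the trajectory of almost every point arrives. It is *safe* if the forward trajectory of almost every point arrives or has infinite length.

The target may belong to $\mathcal S$. Safe planners include those that lead the robot onto a limit cycle.

We call $\mathcal W$ *regular* if it is the interior of a compact connected smooth 3-manifold with boundary. Its Euler characteristic is
$$\chi=\sum_j(1-g_j),$$
where the $g_j$ are the genera of the boundary components.

We use four classical facts [19], [20]. In the first three, $M\subset\mathbb R^3$ is a compact connected smooth 3-manifold with boundary.

- **(T1) Poincaré–Hopf.** If a continuous unit VF on $M$ minus finitely many interior points nowhere equals the outward normal, its indices sum to $-\chi(M)$.
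- **(T2) Hopf.** If $\chi(M)=0$, a smooth VF given near $\partial M$ and pointing strictly inward agrees near $\partial M$ with a smooth nowhere-zero VF on $M$.
- **(T3) Disc theorem.** Two orientation-preserving smooth embeddings of a compact convex body into $\operatorname{int}M$ differ by a diffeomorphism of $M$ that is the identity near $\partial M$.
- **(T4) Poincaré–Miranda.** A continuous map from an $m$-dimensional box to $\mathbb R^m$ has a zero if, for each $i$, its $i$-th component has opposite signs on the $i$-th pair of opposite faces.

### C. Problem Formulation

**Problem 1.** Determine the regular workspaces that admit a navigating planner with finitely many singular points, and find the least number of such points.

**Problem 2.** Given arbitrary obstacles and a prescribed curvature bound, determine whether one VF can serve the positions from which the target is reachable.

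## III. Isolated Singular Points

**Theorem 1.** *Let $F$ be a $\kappa$-field on a punctured neighborhood of the origin in $\mathbb R^3$.*

1. *The index of $F$ at the origin is $-1$, $0$ or $1$.*
2. *If it is $-1$, then for every $e\in\mathbb S^2$ there is a nonempty open set of points whose trajectories reach the origin after a finite length, with limiting tangent different from $e$.*

### A. Local Behavior of Trajectories

Fix $\rho>0$ such that $\kappa\rho\le1/2$ and $F$ is defined on $\bar B_\rho\setminus\{0\}$. In this section, trajectories are taken in $B_\rho\setminus\{0\}$. Put $h(x)=x\cdot F(x)$.

**Lemma 1.** *The function $h$ increases strictly along trajectories. A trajectory segment in $\bar B_d$, $d\le\rho$, has length at most $4d$. Each trajectory is of exactly one of the following types.*

- *Absorbed: it ends at the origin, $h<0$ on it, and $\|F(x)+\hat x\|\le8\kappa\|x\|$.*
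- *Emitted: it starts at the origin, $h>0$ on it, and $\|F(x)-\hat x\|\le8\kappa\|x\|$.*
- *Passing: both ends are on $\partial B_\rho$, and $h$ vanishes exactly at its point of least norm, called its perigee.*

*Proof.* Along a trajectory, $h=(\|x\|^2/2)'$ and $h'=1+x\cdot x''\ge1/2$ almost everywhere. Since $|h|\le d$ on $\bar B_d$, the length bound follows.

Each end of a trajectory therefore converges to the origin or to a point of $\partial B_\rho$. At the origin $h\to0$, so at most one end lies there. This gives the three types and the signs of $h$.

If $x$ is emitted, the segment from $0$ to $x$ has length $l\le4\|x\|$, and $\|x/l-F(x)\|\le4\kappa\|x\|$. Normalizing at most doubles the error. The absorbed case is symmetric. ∎

For $r<\rho$, let $Y_r^+$ be the set of points of $\partial B_r$ that are not absorbed, and $Y_r^-$ the set of those that are not emitted. These sets cover $\partial B_r$. They are open, since $x\in Y_r^\pm$ exactly when $\pm h>0$ somewhere on its trajectory. For $x\in Y_r^\pm$, the point $\phi_{\pm s}(x)$ exists for $0\le s<\rho-r$.

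### B. A Missing Direction

**Lemma 2.** *Let $G:\partial B_r\to\mathbb S^2$ be continuous with nonzero degree, and let $Y_1,Y_2$ be an open cover of $\partial B_r$. Let $q=(q_1,q_2)$ be a homeomorphism from an open hemisphere $H$ onto $\mathbb R^2$, and let $a_1,a_2>0$. Then, for some $i\in\{1,2\}$, the set $Y_i$ contains a path along which*
$$G\in H,\qquad |q_j(G)|<2a_j\quad(j=1,2), \tag{3}$$
*and $q_i(G)$ goes from a value at most $-a_i$ to a value at least $a_i$.*

*Proof.* See Appendix A. ∎

Let $\Lambda\subset\mathbb S^2$ be the closed set of limits of $F(x_k)$, taken over all sequences of perigees $x_k\to0$. The next lemma is the main step. It rests on the fact that a passing trajectory obstructs all trajectories that come much closer to the origin.

**Lemma 3.** *If the index of $F$ is nonzero, then $\Lambda\ne\mathbb S^2$.*

*Proof.* Suppose that $\Lambda=\mathbb S^2$.

*1) Two limiting lines.* Choose unit vectors $w_1,\dots,w_4$, any three of which are linearly independent. For each $i$, choose perigees $x_k\to0$ with $F(x_k)\to w_i$ and $\hat x_k\to n_i$. Then $n_i\perp w_i$.

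The plane $P_i=\operatorname{span}(w_i,n_i)$ contains at most one $w_j$ with $j\ne i$. This gives at most four incidences among six pairs. After relabelling, we may therefore assume that $w_1\notin P_2$ and $w_2\notin P_1$.

Let the unit vector $m$ span $P_1\cap P_2$. For $i=1,2$ we have $m\ne\pm w_i$, so the line $L_i=n_i+\mathbb Rw_i$ meets $\mathbb Rm$ at a nonzero point. Let $\sigma_i$ be the sign of $f_0(x)=m\cdot x$ at that point. Replacing $m$ by $-m$ if necessary, assume $\sigma_1=+$.

Let $f_i$ be a linear form with kernel $P_i$, and put $q_i=f_i/f_0$. The map $q=(q_1,q_2)$ is unchanged when its argument is multiplied by a nonzero scalar. It is a chart on each hemisphere $H^\pm=\{\pm f_0>0\}\cap\mathbb S^2$.

We have $f_2(w_1)\ne0$ and $f_1(w_2)\ne0$. After multiplying $f_1$ and $f_2$ by large constants, each $L_i$ therefore contains a compact segment
$$J_i\subset\{\sigma_if_0>0\}$$
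on which $q_i=0$ and $q_{3-i}$ runs from $-7$ to $7$.

For $(a_1,a_2)\in\{1,3\}^2$, call a path in $\partial B_r$ a *$(\sigma,i)$-crossing* if it has the properties in Lemma 2 with $G=F$ and $H=H^\sigma$. Along every crossing $|q_j(F)|<6$. Hence $|f_0(F)|\ge c_0$ for a constant $c_0>0$ independent of the crossing.

*2) Forbidden crossings.* We claim that, for all small $r$,
$$Y_r^{s}\ \text{contains no }(s\sigma_i,i)\text{-crossing}\qquad(s=\pm,\ i=1,2). \tag{4}$$
We treat $i=1$; the other case is the same. Take a perigee $x_k$ from the sequence defining $L_1$, and put $d=\|x_k\|$. By (2), the curve
$$\ell(\tau)=\phi_{d\tau}(x_k)/d$$
converges to $n_1+\tau w_1$ as $k\to\infty$, uniformly on the parameter interval of $J_1$.

Choose $0<t_0<t_1$ with $t_0<\min_{J_1}|f_0|$ and $c_0t_1>\max_{J_1}|f_0|$. Suppose that $\xi:[0,1]\to Y_r^s$ is an $(s\sigma_1,1)$-crossing. Define
$$\Psi(u,t)=\phi_{sdt}(\xi(u))/d,\qquad t_0\le t\le t_1.$$
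By (2),
$$\|\Psi(u,t)-t\,sF(\xi(u))\|\le r/d+\kappa dt_1^2/2.$$

Take $k$ large and then $r/d$ small, independently of $\xi$. Both $\Psi$ and $\ell$ then lie in the half-space $\sigma_1f_0>0$, where $(q_1,q_2,|f_0|)$ are coordinates. Subtract the coordinates of $\ell(\tau)$ from those of $\Psi(u,t)$.

- The first difference has opposite signs at $u=0$ and $u=1$.
- The second has opposite signs at the two ends of $J_1$, because $6<7$.
- The third has opposite signs at $t=t_0$ and $t=t_1$.

By (T4), $\Psi(u,t)=\ell(\tau)$ for some $u,t,\tau$. Thus $\xi(u)$ lies on the trajectory of $x_k$. This is impossible, because that trajectory has least norm $d>r$. This proves (4).

*3) Contradiction.* If $\sigma_2=-$, apply Lemma 2 with $H^+$ and $(Y_1,Y_2)=(Y_r^+,Y_r^-)$. Both alternatives violate (4).

Suppose that $\sigma_2=+$, and use $(Y_1,Y_2)=(Y_r^-,Y_r^+)$. With $H^+$ and $(a_1,a_2)=(3,1)$, Lemma 2 and (4) give a $(+,1)$-crossing $\xi$ in $Y_r^-$. With $H^-$ and $(a_1,a_2)=(1,3)$, they give a $(-,2)$-crossing $\zeta$ in $Y_r^+$.

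Follow $\xi$ backward and $\zeta$ forward to a sphere $\partial B_d$, where $d$ and $r/d$ are small. By Lemma 1, $h<0$ at the hitting points of $\xi$, and $h>0$ at those of $\zeta$. The hits are transversal, so they form continuous paths.

By Lemma 1 and (2), the directions of these hitting points are within $O(\kappa d+r/d)$ of $-F(\xi)$ and $F(\zeta)$, respectively. Both lie in $H^-$. In the chart $q$, the first path goes from $q_1<-5/2$ to $q_1>5/2$ within $|q_2|<5/2$. The second does the same with the coordinates exchanged. By (T4) the paths meet. At a common point $h$ is both negative and positive, a contradiction. ∎

### C. Computation of the Index

*Proof of Theorem 1.* Assume that the index is nonzero, and fix $e\in\mathbb S^2$. By Lemma 3 there are $w\in\mathbb S^2$ and $\eta\in(0,1/4)$ with
$$\operatorname{dist}(w,\Lambda\cup\{e\})>4\eta.$$

If $x$ is on a passing trajectory, its perigee $x'$ satisfies $\|x'\|\le\|x\|$ and $\|F(x')-F(x)\|\le4\kappa\|x\|$. For small $r$, no point of $\bar B_r\setminus\{0\}$ with $\|F(x)-w\|\le3\eta$ is therefore passing. Take also $8\kappa r<\eta/2$. Each such point is then either emitted with $\|F(x)-\hat x\|\le\eta/2$, or absorbed with $\|F(x)+\hat x\|\le\eta/2$.

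Consider the connected cones
$$C^\pm=\{x:\ 0<\|x\|\le r,\ \|\pm\hat x-w\|\le2\eta\}.$$
On $C^\pm$, the conditions $\|F\mp\hat x\|<\eta$ and $\|F\mp\hat x\|\le\eta/2$ are equivalent, by the preceding paragraph. They define an open and closed subset, so they hold everywhere or nowhere on $C^\pm$. Put $\iota^\pm=1$ in the first case and $\iota^\pm=0$ in the second.

Every preimage of $w$ on $\partial B_r$ lies inside a cap $C^\pm\cap\partial B_r$ with $\iota^\pm=1$. On such a cap, the geodesic homotopy from $F$ to $\pm\hat x$ avoids $w$ along the boundary. The cap contributes $\pm1$ to the degree, since the antipodal map of $\mathbb S^2$ has degree $-1$. The index is thus $\iota^+-\iota^-$.

If the index is $-1$, all of $C^-$ is absorbed. The limiting tangents lie within $3\eta$ of $w$, so they differ from $e$. ∎

## IV. Motion Planning with Finitely Many Singular Points

The following theorem solves Problem 1.

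**Theorem 2.** *Let $\mathcal W$ be a regular workspace with Euler characteristic $\chi$, and let the target $(p_d,e_d)$ be arbitrary.*

1. *If a safe planner has finitely many singular points, each has index $0$ or $1$, and exactly $-\chi$ have index $1$. In particular, $\chi\le0$.*
2. *If $\chi\le0$, there is a navigating planner with exactly $-\chi$ singular points.*
3. *If $\chi>0$, there is a navigating planner whose singular set consists of $\chi$ disjoint smooth arcs with ends on $\partial\mathcal W$.*

*The planners in 2) and 3) are smooth outside $\mathcal S\cup\{p_d\}$. All their forward trajectories arrive, with uniformly bounded lengths.*

### A. Necessity

*Proof of 1).* By Theorem 1, a singular point of index $-1$ would give an open set of trajectories that end at that point with a tangent other than $e_d$. This contradicts safety, whether or not the point is $p_d$. Every index is therefore $0$ or $1$.

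Let $\nu$ be the inward unit normal of $\partial\mathcal W$. For small $\delta$, the set
$$\mathcal W_\delta=\{x\in\mathcal W:\operatorname{dist}(x,\partial\mathcal W)\ge\delta\}$$
is diffeomorphic to $\overline{\mathcal W}$. Moreover, each point $y-\delta\nu(y)$, $y\in\partial\mathcal W$, is at distance $\delta$ from $\mathcal W$. Take $\delta$ so small that also $2\kappa\delta<1$ and $\mathcal S\cup\{p_d\}\subset\mathcal W_{4\delta}$.

Suppose that $F(x)=-\nu(y)$ at $x=y+\delta\nu(y)$. If a trajectory starting sufficiently near $x$ had length greater than $2\delta$, then by (2) it would come closer than $\delta$ to $y-\delta\nu(y)$, and so leave $\mathcal W$. All these trajectories thus have length at most $2\delta$, which is too short to arrive. This contradicts safety.

Hence (T1) applies on $\mathcal W_\delta$, and the indices sum to $-\chi$. ∎

### B. Vector Field Design

**Lemma 4.** *Let $M\subset\mathbb R^3$ be a compact connected smooth 3-manifold, and let $X$ be a smooth nowhere-zero VF on $M$ pointing strictly inward on $\partial M$. There is a smoothly embedded closed disc $D\subset\operatorname{int}M$, transverse to $X$, whose interior every forward trajectory meets within a uniformly bounded time.*

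*Proof.* See Appendix B, and compare [17] for closed manifolds. ∎

The design collapses this disc to the target.

*Proof of 2) and 3).*

*Step 1: Placing the singular set.* If $\chi\le0$, choose $-\chi$ disjoint closed balls in $\mathcal W\setminus\{p_d\}$. Let $\mathcal S$ be their centers, and let $X$ be the outward radial unit VF near each ball. Removing the open balls from $\overline{\mathcal W}$ leaves a connected manifold $M$. Each ball raises the Euler characteristic by one, so $\chi(M)=0$.

If $\chi>0$, choose $\chi$ small arcs with ends on $\partial\mathcal W$ and with disjoint tubular neighborhoods avoiding $p_d$. Give each neighborhood smooth coordinates $(s,y)\in[0,1]\times\{y\in\mathbb R^2:\|y\|\le2\}$, where the arc is $y=0$ and $\partial\mathcal W$ corresponds to $s\in\{0,1\}$. In these coordinates, put
$$X=(1-2s,\ y/\|y\|).$$
Its integral curves have speed between $1$ and $\sqrt2$ and acceleration at most $2$. Their images in $\mathcal W$ therefore have bounded curvature.

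Remove the sets $\|y\|<1$, and round the corners to obtain a connected manifold $M$. The field $X$ points strictly inward on both faces at each corner, so it still does so after rounding. Each tunnel lowers the Euler characteristic by one, and again $\chi(M)=0$.

In both cases, (T2) extends $X$ over $M$ without zeros and pointing inward on $\partial M$. Every trajectory in $\mathcal W\setminus\mathcal S$ enters $M$ within a bounded time and stays there.

*Step 2: Moving the disc to the target.* Take $D$ from Lemma 4. Enlarge it slightly and thicken it along the flow. This gives a flow box with coordinates $|t|\le1$, $\|y\|\le1$, in which $X$ is a positive multiple of $\partial_t$ and
$$D=\{t=0,\ \|y\|\le1/2\}.$$
Identify the $y$-plane with $e_d^\perp$, choosing orientations compatibly. By (T3), after transporting $X$ by a diffeomorphism of $M$, we may assume that the box is $(t,y)\mapsto p_d+\epsilon(te_d+y)$ for a small $\epsilon>0$.

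*Step 3: Collapsing the disc.* Let $\alpha:[-1,1]\to[0,1]$ be smooth, zero near $\pm1$, and equal to $1$ exactly at $0$. Let $\beta:[0,1]\to[0,1]$ be smooth, nonincreasing, zero near $1$, and equal to $1$ exactly on $[0,1/2]$. Define
$$\Pi(t,y)=\big(t,\ [1-\alpha(t)\beta(\|y\|)]\,y\big) \tag{5}$$
in the box, and let $\Pi$ be the identity elsewhere.

The radial derivative of the second component is at least $1-\alpha\beta$, which is positive off $D$. Hence $\Pi$ maps $D$ to $p_d$ and maps $\mathcal W\setminus D$ diffeomorphically onto $\mathcal W\setminus\{p_d\}$.

Let $F$ be the normalization of $\Pi_*X$. In the box its trajectories follow the curves $t\mapsto\Pi(t,y)$, whose velocities are
$$\big(1,\ -\alpha'(t)\beta(\|y\|)y\big).$$
These curves have speed at least $1$ and bounded acceleration, so their curvature is bounded. Since $\alpha'(0)=0$, setting $F(p_d)=e_d$ makes $F$ continuous at $p_d$. Outside the box, the curvature is bounded by Step 1 and compactness of $M$.

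Every forward trajectory of $F$ is the image of a trajectory of $X$ up to its first meeting with $D$. It therefore arrives, and Lemma 4 bounds its length. ∎

**Remark 1.** A ball-shaped room with $k$ floor-to-ceiling pillars and $m$ floating ball-shaped obstacles has $\chi=1-k+m$. Finitely many singular points suffice exactly when $k\ge m+1$. None are needed exactly when $k=m+1$.

**Remark 2.** If the terminal heading is dropped, the target may have index $-1$, and the same proof gives $\chi\le1$. One ball-shaped obstacle in a ball-shaped room is still excluded. The curvature bound alone is thus incompatible with the guarantee of [2] in such a workspace.

### C. Unbounded Environments

**Corollary 1.** *Let $\mathcal W$ be the complement of $m\ge0$ disjoint smoothly embedded closed balls in $\mathbb R^3$. A safe planner with finitely many singular points has degree $d_\infty\ge m$ on large spheres. Consequently, it has none of the following properties:*

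1. *it points inward on all large spheres;*
2. *$m\ge1$, and outside a bounded set it has the direction of (1);*
3. *its forward trajectories have bounded lengths on each bounded set of initial positions.*

*Proof.* As in Section IV-A, all indices are nonnegative, and $F$ is homotopic to the obstacle's outward normal on a surface parallel to each obstacle. That normal has degree $1$. The indices therefore sum to $d_\infty-m\ge0$.

In case 1), $d_\infty=-1$. In case 2), $d_\infty=0$, because (1) is an even map.

In case 3), let $B_a$ contain the obstacles, $\mathcal S$ and $p_d$. Every forward trajectory has finite length, so it enters $B_a$. Let $\psi_t$ be the flow of the VF that equals $\min\{1,\|x\|-a\}F$ outside $B_a$ and zero inside.

By the length bound, there is $r>a+1$ such that the forward orbits of $\bar B_{a+1}$ stay in $B_r$. The points of $\partial B_r$ reach $\bar B_{a+1}$ within a common time $t_1$. They are therefore not periodic, and $\psi_{t_1}(\partial B_r)\subset B_r$.

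The maps $(\psi_t(x)-x)/t$, $0<t\le t_1$, give a nonvanishing homotopy on $\partial B_r$ from $F$ to an inward VF. Hence $d_\infty=-1$. ∎

**Remark 3.** The planar VFs of [5], [6] point inward far away and have a single source. This is consistent in the plane, where both have degree $+1$. In 3D the two degrees have opposite signs, and Corollary 1 shows that no finite set of singular points can replace that source.

## V. Motion Planning with a Prescribed Curvature Bound

Theorem 2 does not control the value of $\kappa$. We now prescribe it and allow a larger singular set. To cover teams as well, we work in $\mathbb R^n$ with $n\ge3$.

Fix an open set $\mathcal C\subset(\mathbb R^n)^3$. A smooth regular curve is *admissible* if the triple formed by its position, unit tangent and curvature vector always lies in $\mathcal C$. For one robot in an arbitrary open workspace, take $n=3$ and
$$\mathcal C=\{(x,u,k):x\in\mathcal W,\ \|k\|<\kappa\}.$$
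Admissibility of a compact curve is preserved by $C^2$-small changes.

An admissible curve is *feasible* if it ends at $p_d$ with unit tangent $e_d$. Let $\mathcal R$ be the set of initial points of feasible curves, excluding $p_d$. Let $L^*(x)$ be the infimum of the lengths of the feasible curves from $x$.

**Theorem 3.** *Let $n\ge3$, let $K\subset\mathcal R$ be compact, and let $\varepsilon>0$. There are an open set $U\subset\mathbb R^n$ and a smooth unit VF on $U$ such that:*

1. *$|K\setminus U|=0$;*
2. *every forward trajectory in $U$, completed by its endpoint, is a feasible curve;*
3. *outside a subset of $K$ of volume less than $\varepsilon$, the trajectory from $x\in K$ has length less than $L^*(x)+\varepsilon$.*

The proof repeatedly assigns headings on most of the remaining volume. Throughout, the unassigned part stays a finite union of tubes leading to the target, so its points are never cut off.

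### A. Initial Tubes

Take a nearly shortest feasible curve from $x\in\mathcal R$. Since $n\ge3$, a $C^2$-small perturbation fixing its endpoints and terminal tangent makes it embedded. Prolong it slightly backward, and parametrize it by arclength as $\gamma:[a,0]\to\mathbb R^n$.

Let $N(t):\mathbb R^{n-1}\to\gamma'(t)^\perp$ be a smooth family of isometries. Put
$$\Gamma(t,y)=\gamma(t)+t^3N(t)y+t^2z,\qquad y\in Q, \tag{6}$$
where $Q$ is a closed box centered at $0$ and $z\perp e_d$. For small $Q$ and $z$, the map $\Gamma$ embeds $[a,0)\times Q$ in $\mathbb R^n\setminus\{p_d\}$, and the curves $\Gamma(\cdot,y)$ are feasible. For $z=0$ they cover a neighborhood of $x$. In particular, $L^*$ is upper semicontinuous.

By Lusin's theorem, $L^*$ is continuous on a compact set $K'\subset K$ with $|K\setminus K'|<\varepsilon/2$. Compactness gives finitely many maps $\Gamma_i:[a_i,0]\times Q_i\to\mathbb R^n$, with $z_i=0$, such that:

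- the interiors of their images cover $K$;
- each $x\in K'$ lies in one of these interiors, on a curve with remaining length less than $L^*(x)+\varepsilon/2$.

Both properties persist for small $z_i$. Near $t=0$,
$$\Gamma_i(t,y)=p_d+te_d+t^2k_i+O(t^3),\qquad k_i=\tfrac12\gamma_i''(0)+z_i\perp e_d.$$
Choose the $z_i$ so that the $k_i$ are distinct. Near $p_d$, the images then meet only at $p_d$. There is consequently $b<0$, with $2b>a_i$ for all $i$, such that $\Gamma_i([2b,0)\times Q_i)$ meets neither $K$ nor the other images. Put
$$A_0=\bigcup_i\Gamma_i([a_i,b]\times Q_i)\supset K.$$

**Definition 3.** A *tube* is a map
$$T(t,y)=\Gamma_i(t,\psi_t(y)),\qquad(t,y)\in[a,b]\times Q,$$
whose *lines* $T(\cdot,y)$ are admissible. Here $a_i\le a<b$, $Q\subset\mathbb R^{n-1}$ is a closed box, and $\psi_t:Q\to Q_i$ is a smooth family of injective affine maps that is constant near $t=b$.

We also write $T$ for the image. Every line continues smoothly along $\Gamma_i$ to the target, and remaining lengths include this continuation. The set $T^\circ=T((a,b]\times\operatorname{int}Q)$ is relatively open in $A_0$.

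The following observation is used repeatedly.

**(N)** *The parameters $y$ whose lines meet a given finite union of smooth compact arcs form a null set.*

Indeed, they are the image of part of these arcs under the locally Lipschitz map $T(t,y)\mapsto y$, and $n-1\ge2$.

### B. Operations on Tubes

**Lemma 5.** *Let $T$ be a tube. Let $E\subset O\subset A_0$, with $E$ compact and $O$ relatively open, and let $Z$ be a finite union of smooth compact arcs. There are a grid of cells $\Delta$ on $Q$, points $c_\Delta\in\operatorname{int}\Delta$, and smooth functions $\lambda_\Delta:[a,b]\to[0,1]$ such that the maps*
$$T_\Delta^\delta(t,y)=T\big(t,\ c_\Delta+[\delta+(1-\delta)\lambda_\Delta(t)](y-c_\Delta)\big),\qquad y\in\Delta, \tag{7}$$
*have the following properties.*

1. *The spines $T(\cdot,c_\Delta)$ miss $Z$.*
2. *For $0<\delta\le1$, the maps (7) are tubes contained in $T$. Their lines are as $C^2$-close to those of $T$ as desired, uniformly in $\delta$.*
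3. *$T_\Delta^\delta(t,y)=T(t,y)$ whenever $T(t,y)\notin O$.*
4. *The image of $T_\Delta^0$ meets $E$ only along its spine.*

*Proof.* Choose a smooth function $\beta:[a,b]\times Q\to[0,1]$ equal to $0$ near $T^{-1}(E)$ and to $1$ near $T^{-1}(A_0\setminus O)$. Composing with a uniformly small change of $t$ makes it independent of $t$ near $b$.

For any grid, (N) lets us choose the $c_\Delta$ so that 1) holds. Put $\lambda_\Delta(t)=\beta(t,c_\Delta)$. Properties 3) and 4) hold once the grid is fine.

Each line in (7) has the form $T(t,y+\zeta(t))$, where $\|\zeta\|_{C^2}$ is at most a constant depending on $\beta$ times $\operatorname{diam}\Delta$. This gives 2) for a fine grid. ∎

We call this operation *thinning*.

**Lemma 6.** *Let $T_1,\dots,T_m$ be tubes, let $K_i\subset T_i$ be pairwise disjoint compact sets, and let $\eta>0$. There are finitely many pairwise disjoint tubes in $\bigcup_iT_i$ with the following property. Outside a set of volume less than $\eta$, every point of each $K_i$ lies in one of them, with remaining length within $\eta$ of its remaining length in $T_i$.*

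*Proof.* Choose disjoint relatively open neighborhoods $O_i$ of the $K_i$. Thin the $T_i$ successively, using $E=A_0\setminus O_i$ and $O=A_0\setminus K_i$, with $Z$ the union of the spines already chosen. All spines are then disjoint.

For a cell $\Delta$ of $T_i$, let $N_\Delta$ be the compact set of $y\in\Delta$ for which $T_\Delta^0(\cdot,y)$ meets a spine of some $T_j$, $j\ne i$. Such a meeting requires $\lambda_\Delta(t)>0$. There, $y$ is a locally Lipschitz function of the point, so $N_\Delta$ is null, as in (N).

Choose finitely many disjoint closed boxes in $\operatorname{int}\Delta\setminus N_\Delta$ that fill nearly all of $\Delta$. Restrict the maps (7) to these boxes.

For $\delta=0$, restrictions coming from different tubes $T_i$ and $T_j$ have disjoint images. Indeed, a common point would lie outside one of the two neighborhoods, say $O_j$. By Lemma 5 it would lie on a spine of $T_j$, which the restrictions from $T_i$ avoid. By compactness, the images remain disjoint for small $\delta>0$.

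Restrictions from the same $T_i$ are disjoint for every $\delta>0$. Properties 3) and 2) of Lemma 5 give the assertions on volume and length. ∎

Next, let $T$ be a tube over $[a,b]\times\Delta$, and let $c$ be the center of $\Delta$. Let $\mu:[a,b]\to[0,1)$ be smooth, constant near $b$, and zero exactly on $[a,a']$, where $a<a'<b$. If the curves
$$t\mapsto T\big(t,\ c+\mu(t)(y-c)\big),\qquad a'<t\le b,\quad y\in\operatorname{int}\Delta, \tag{8}$$
are admissible, we call their union a *spindle*. Its pointed front lets neighboring curves pass around it.

**Lemma 7.** *Let $A$ be a finite union of tubes, let $V_1,\dots,V_m\subset A$ be pairwise disjoint tubes, and let $\eta>0$. There are finitely many disjoint spindles in $\bigcup_kV_k$ such that:*

1. *they cover $\bigcup_kV_k$ up to volume $\eta$, and change remaining lengths by less than $\eta$;*
2. *their complement in $A$ is a finite union of tubes.*

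*Proof.* Write the domain of $V_k$ as $[a_k,b]\times Q_k$. Choose $a_k<a_k'<a_k''$ close together, and a box $Q_k'\subset\operatorname{int}Q_k$ of nearly full volume. Thin every tube of $A$ with
$$E=\bigcup_kV_k([a_k',b]\times Q_k'),\qquad O=\bigcup_kV_k^\circ.$$
For every $\delta>0$, the thinned tubes and the $V_k$ together have union $A$.

Fix a function $\mu_k$ as in (8) that vanishes exactly on $[a_k,a_k']$ and equals a constant close to $1$ on $[a_k'',b]$. Then put a fine grid on $Q_k$. Call a cell *clear* if it lies in $Q_k'$ and its lines miss all the spines.

The parameters whose lines meet a spine form a compact null set. The clear cells therefore fill nearly all of $Q_k$ when the grid is fine. By property 4) of Lemma 5, we can fix $\delta>0$ so small that the thinned tubes miss $V_k([a_k',b]\times\Delta)$ for every clear cell $\Delta$.

Over each clear cell take the set (8), with $T=V_k$ and $\mu=\mu_k$. In affine coordinates with $\Delta=[-1,1]^{n-1}$, the rest of the cross-section at time $t$ is the union of the $2(n-1)$ boxes
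$$\{y\in\Delta:\ \pm y_j\ge\mu_k(t)\}. \tag{9}$$
They are nondegenerate, because $\mu_k<1$. Parametrize each by rescaling its $j$-th coordinate affinely.

For a fine grid, the curves so obtained and the curves (8) are $C^2$-close to lines of $V_k$. Hence the sets (8) are spindles, and the boxes (9) sweep out tubes. The choices above give 1).

The complement of the spindles in $A$ is the union of the thinned tubes, the restrictions of the $V_k$ to cells that are not clear, and the tubes swept out by (9). This gives 2). ∎

### C. Vector Field Design

*Proof of Theorem 3.* Suppose that $A_j$ is a finite union of tubes. Partition it into Borel sets, each contained in one tube, and approximate these sets from inside by compact sets. Lemmas 6 and 7 remove finitely many disjoint spindles from $A_j$. They leave a finite union of tubes $A_{j+1}$, and we can arrange that
$$|A_{j+1}|\le|A_j|/2.$$
Starting from $A_0$, we obtain countably many disjoint spindles that cover $A_0$ up to a null set.

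Continue the curves of each spindle along the corresponding $\Gamma_i$ for $b<t<0$. The prolonged spindles are open in $\mathbb R^n$. They remain disjoint, by the choice of $b$ and because their cross-sections at $t=b$ are disjoint.

Let $U$ be their union, and let $F$ be the unit tangent to their curves. The field is smooth on each prolonged spindle, hence on $U$. Each forward trajectory stays in its own prolonged spindle until it reaches $p_d$ with tangent $e_d$. This proves 1) and 2).

In the first step, assign each $x\in K'$ to an initial tube in which its remaining length is less than $L^*(x)+\varepsilon/2$. Take the approximations in that step fine enough to lose less than $\varepsilon/2$ in volume and to add less than $\varepsilon/2$ in length. Later steps leave these spindles unchanged, which proves 3). ∎

**Remark 4.** Theorem 3 is false for $n=2$. Let $\gamma_0$ be a planar curve with curvature below $\kappa$ that ends at $(p_d,e_d)$ and has exactly one self-intersection, an interior transversal double point. Let $\mathcal W$ be its $\eta$-neighborhood. An open set of points near the start of $\gamma_0$ is feasible.

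Consider curves in $\mathcal W$ with curvature at most $\kappa$ that start within $\eta$ of that point and end at $(p_d,e_d)$. Read them backward from the target by arclength. As $\eta\to0$, every sequence of such curves has a subsequence converging locally in $C^1$. The limit lies in the image of $\gamma_0$ and can neither reverse nor change branches, so it is $\gamma_0$ reversed. For small $\eta$, all these curves therefore cross themselves transversally. None is a trajectory of a VF.

## VI. Cooperative Motion Planning

Consider $N$ robots of radius $r_c$, with curvature bounds $\kappa_i$ and targets $(p_{di},e_{di})$. Fix a bound $\theta>1$ on the ratios of their speeds. A smooth joint motion $(\gamma_1,\dots,\gamma_N)$ is *feasible* if the robots reach their target positions and headings simultaneously, with equal speeds, and if for all $i\ne j$,
$$
\begin{gathered}
\gamma_i\in\mathcal W,\qquad \|\gamma_i-\gamma_j\|>2r_c,\\
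0<\|\gamma_i'\|<\theta\|\gamma_j'\|,\qquad
\|\gamma_i'\times\gamma_i''\|<\kappa_i\|\gamma_i'\|^3.
\end{gathered}\tag{10}
$$

**Corollary 2.** *Let $K\subset\mathbb R^{3N}$ be a compact set of initial positions of feasible joint motions, not containing the joint target. There is a smooth VF on an open set containing almost all of $K$ whose forward trajectories are all feasible joint motions.*

*Proof.* The conditions (10) are open and invariant under reparametrization. Apply Theorem 3 with $n=3N$, $p_d=(p_{d1},\dots,p_{dN})$ and $e_d=(e_{d1},\dots,e_{dN})/\sqrt N$. ∎

Unlike the priority rule of [1], this planner is centralized: each reference heading depends on the positions of all robots.

## VII. Conclusion

This paper has answered two existence questions for curvature-constrained VFs in 3D. In a regular workspace, navigation with finitely many singular points and some finite curvature bound is possible exactly when $\chi\le0$, and the least number of singular points is $-\chi$. Under any prescribed strict bound, one VF serves almost every point of any compact feasible set that excludes the target.

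The results assume alignment with the VF and do not provide efficient algorithms. The field of Theorem 3 may have infinitely many smooth pieces. The smallest curvature bound attainable in Theorem 2, and the smallest singular set attainable in Theorem 3, remain to be determined.

## Appendix A: Proof of Lemma 2

Put $g=q\circ G$ on $G^{-1}(H)$. Let $Z$ be the open set defined by (3), and let $Z_0=\{|g_1|<a_1,\ |g_2|<a_2\}$. The closure of $Z_0$ is a compact subset of $Z$. The Brouwer degree of $g$ on $Z_0$ at $0$ is $\pm\deg G\ne0$.

Suppose that neither path exists. The components of $Z\cap Y_i$ are open and path connected. On each one, put $s_i=1$ if it contains a point with $g_i\ge a_i$, and $s_i=-1$ otherwise. Then $s_ig_i>0$ at every point of $Z\cap Y_i$ where $|g_i|\ge a_i$.

Let $\psi_1,\psi_2$ be a partition of unity subordinate to $Y_1,Y_2$. The map $\tilde g=(\psi_1s_1,\psi_2s_2)$, with each component extended by zero, is continuous and nowhere zero on $Z$.

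At each point of $\partial Z_0$, some $|g_i|$ equals $a_i$, and there $\tilde g_ig_i\ge0$. The linear homotopy from $g$ to $\tilde g$ thus has no zero on $\partial Z_0$. The degree of $g$ is then zero, a contradiction. ∎

## Appendix B: Proof of Lemma 4

Let $\phi_t$ be the flow of $X$. Every point of $M$ has a neighborhood whose forward trajectories meet the interior of a small transversal closed disc in $\operatorname{int}M$ within a bounded time. By compactness, finitely many such discs suffice for all of $M$.

We first make the discs disjoint. Suppose that $D_1,\dots,D_k$ are already disjoint, and let $D'$ be the next disc. Choose a slightly larger transversal disc $D''$ and $\tau>0$ such that the flow embeds $[0,\tau]\times D''$.

For $y\in D'$, transversality shows that $\phi_t(y)\in\bigcup_iD_i$ for only finitely many $t\in[0,\tau]$. Hence there are a small disc $D_y\subset D''$ about $y$ and an open interval of times in $(0,\tau)$ for which $\phi_t(D_y)$ misses $\bigcup_iD_i$.

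Cover $D'$ by the interiors of finitely many $D_y$, and move these discs by distinct allowed times. The resulting discs are disjoint from each other and from the $D_i$. Their interiors meet every forward trajectory that meets $D'$, so they can replace $D'$. Induction gives a finite disjoint family.

The complement of this family in $\operatorname{int}M$ is connected. Join the discs in a chain by arcs that leave and enter them along radii of slightly enlarged discs. By general position, the arcs can be taken embedded, disjoint and nowhere tangent to $X$. For the last property, note that tangency imposes two conditions on a one-parameter curve.

Along each arc $\gamma$, choose a smooth VF $u$ with $\det(\gamma',u,X)>0$ that is tangent to the enlarged discs near the ends. This is possible because the condition is convex in $u$, and the sign of $u$ at each end is free. Thicken $\gamma$ in the direction $u$ to a narrow band that lies in the enlarged discs near its ends. The band is transverse to $X$.

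The union of the discs and bands, with its corners smoothed, is the required disc. ∎

## References

[1] X. He, W. Yao, Z. Sun, and Z. Li, "A novel vector-field-based motion planning algorithm for 3D nonholonomic robots," arXiv:2302.11110, 2023.

[2] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Adv. Appl. Math.*, vol. 11, 1990.

[3] S. R. Lindemann and S. M. LaValle, "Simple and efficient algorithms for computing smooth, collision-free feedback laws over given cell decompositions," *Int. J. Robot. Res.*, vol. 28, 2009.

[4] D. Panagou, "A distributed feedback motion planning protocol for multiple unicycle agents of different classes," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[5] Y. Qiao, X. He, A. Zhuo, Z. Sun, W. Bao, and Z. Li, "Curvature-constrained vector field for motion planning of nonholonomic robots," arXiv:2504.02852, 2025.

[6] Z. Xiao et al., "Finite-time curvature-constrained vector field for saturation-free motion planning of nonholonomic robots," arXiv:2607.17542, 2026.

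[7] Z. Xiao, T. Teng, W. Yao, H. Zhang, X. Wang, and Y. Wang, "Distributed safe cooperative vector field for trajectory curvature constrained multi-robot systems," arXiv:2609.15266, 2026.

[8] D. Lau, J. Eden, and D. Oetomo, "Fluid motion planner for nonholonomic 3-D mobile robots with kinematic constraints," *IEEE Trans. Robot.*, vol. 31, 2015.

[9] Y. Qiao, X. He, and Z. Li, "Motion planning of 3D nonholonomic robots via curvature-constrained vector fields," in *Proc. IEEE Conf. Decision and Control*, 2024.

[10] A. Amiri and S. M. LaValle, "Smooth feedback motion planning with reduced curvature," arXiv:2604.01614, 2026.

[11] Y. Qiao, X. He, A. Zhuo, Z. Sun, W. Bao, and Z. Li, "DIVAL: Diffeomorphic vector-field alignment for nonholonomic motion planning," arXiv:2611.14918, 2026.

[12] W. Yao, H. G. de Marina, B. Lin, and M. Cao, "Singularity-free guiding vector field for robot navigation," *IEEE Trans. Robot.*, vol. 37, 2021.

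[13] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215, 2021.

[14] M. Harrison, "Fibrations of $\mathbb R^3$ by oriented lines," arXiv:1911.06804, 2019.

[15] D. Gale, "The game of Hex and the Brouwer fixed-point theorem," *Amer. Math. Monthly*, vol. 86, 1979.

[16] F. W. Wilson, "On the minimal sets of non-singular vector fields," *Ann. of Math.*, vol. 84, 1966.

[17] I. Ishii, "Flows and spines," *Tokyo J. Math.*, vol. 9, 1986.

[18] F. Ancona and A. Bressan, "Patchy vector fields and asymptotic stabilization," *ESAIM Control Optim. Calc. Var.*, vol. 4, 1999.

[19] M. W. Hirsch, *Differential Topology*. Springer, 1976.

[20] W. Kulpa, "The Poincaré–Miranda theorem," *Amer. Math. Monthly*, vol. 104, 1997.
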